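\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{rmrk}{Remark}

\newcommand{\dt}{\partial_t}
\newcommand{\tld}[1]{\widetilde{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The observability condition in data assimilation: one characteristic determines a generically stirred Euler flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
English:\\
For inviscid transport equations, partial observations identify the state only on the characteristics that are observed. We show that a generically stirred incompressible fluid behaves differently. We study $H^5$ solutions of the Euler equations in a smooth bounded domain or on a torus, in dimension 2 or 3. The force is known and contains a term $\eta(t)g(x)$, which vanishes outside a prescribed, arbitrarily small open set. For generic smooth $g$ and $\eta$, we prove that the path of a single interior particle, over any time interval, determines the solution everywhere. In particular, unique continuation holds from every open set, although it is false without stirring. When $\eta$ is rough, for instance a Brownian path, we also give a reconstruction procedure. In dimension 2, with exact data and large gains, the back and forth nudging algorithm fed by this procedure converges. We obtain no rate, and we show that Lipschitz stability in $H^1$ still fails when a characteristic stays away from the observation domain.\\

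French:\\
Pour les \'equations de transport non visqueuses, des observations partielles n'identifient l'\'etat que sur les caract\'eristiques observ\'ees. Nous montrons qu'il en va autrement d'un fluide incompressible agit\'e de fa\c{c}on g\'en\'erique. Nous \'etudions les solutions $H^5$ des \'equations d'Euler dans un domaine born\'e r\'egulier ou sur un tore, en dimension 2 ou 3. La force est connue et contient un terme $\eta(t)g(x)$, nul hors d'un ouvert prescrit arbitrairement petit. Pour $g$ et $\eta$ r\'eguliers g\'en\'eriques, la trajectoire d'une seule particule int\'erieure, sur un intervalle de temps quelconque, d\'etermine la solution partout. En particulier, le prolongement unique a lieu depuis tout ouvert, alors qu'il est faux sans agitation. Lorsque $\eta$ est rugueux, par exemple brownien, nous donnons aussi un proc\'ed\'e de reconstruction. En dimension 2, pour des donn\'ees exactes et de grands gains, le nudging direct et r\'etrograde aliment\'e par ce proc\'ed\'e converge. Nous n'obtenons pas de vitesse, et la stabilit\'e lipschitzienne dans $H^1$ reste en d\'efaut lorsqu'une caract\'eristique demeure \`a distance du domaine d'observation.
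\end{abstract}

\section{Introduction and main results}
\label{sec:intro}

The purpose of data assimilation is to estimate the state of a flow from a model and from incomplete measurements. Variational methods do so by fitting a model trajectory to the data, filters by updating a probability distribution, and nudging by relaxing the model towards the data. All of them can succeed only if the measurements distinguish the true flow from the other solutions of the model. The question is acute in geophysics, where the data are sparse, the time window is finite, and the models are essentially inviscid.

The Back and Forth Nudging (BFN) algorithm of Auroux and Blum \cite{AB05} estimates the initial state by alternating forward and backward nudged integrations. Auroux and Nodet \cite{AN12} analysed it for linear transport and Burgers' equations. With observations on a subdomain, their inviscid convergence results rest on an \emph{observability condition}: every characteristic has to spend some time in the observed region. They also report that, in geophysical experiments, sparse data seem to correct the solution in the whole domain. This raises the question of whether an ideal fluid can be identified where its characteristics are not observed.

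For linear reversible systems, exact observability gives a general convergence theory \cite{RTW10}. For viscous fluids, local data can be continued thanks to the diffusion \cite{FL96}, and nudging has been studied with coarse \cite{AOT14} and local \cite{BBJ21} observations. In the negative direction, Farhat, Titi and Victor \cite{FTV26} exhibit, for several models, distinct solutions with the same sparse observations, which no algorithm can separate. The unforced Euler equations have this defect too, since they possess compactly supported steady solutions, even in dimension 3 \cite{Gav19}.

The extreme case of sparse data is that of a drifting float, which reveals a single characteristic. Such data are used in oceanography \cite{KIJ03,Nod06}, and their observability has been studied for finitely many point vortices \cite{Kre08}. The closest infinite-dimensional result that we know is due to Uhlmann, Yi and Zhai \cite{UYZ26}. Under geometric assumptions, they recover a \emph{compressible} flow, in a region reached by sound waves, from its responses to all small sources placed near a particle path.

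In this paper we prove that, in an incompressible fluid, one characteristic and one experiment suffice, provided that the force has a generic component. The model is
\begin{equation}
\label{eq:euler}
\left\{\begin{array}{rcl}
\dt u+u\cdot\nabla u+\nabla p&=&f(t,x)+\eta(t)g(x)\\
\dv u&=&0\\
u\cdot n|_{\partial\Omega}&=&0
\end{array}\right.
\end{equation}
with the following conventions:
\begin{itemize}
\item $t\in[0,T]$, $d\in\{2,3\}$, and $\Omega$ is a flat torus of dimension $d$, or a smooth bounded connected open subset of $\RR^d$;
\item the background force $f\in C^\infty([0,T]\times\overline\Omega)$ is arbitrary, and may be zero;
\item $\omega$ is any non-empty open subset of $\Omega$, the \emph{profile} $g$ belongs to the Fr\'echet space $\cG$ of fields in $C^\infty(\overline\Omega)$ that vanish outside $\omega$, and the \emph{amplitude} $\eta$ is a continuous real function;
\item $X^k$, $k\le\infty$, is the space of divergence-free $H^k$ fields tangent to $\partial\Omega$, $P$ is the Leray projector, and $\|\cdot\|$ is the $L^2(\Omega)$ norm;
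\item solutions are always taken in $L^\infty(0,T;X^5)$, and $u_{obs}$ denotes the observed one;
\item $J\subset[0,T]$ is a closed interval of length $|J|>0$, and a \emph{characteristic} of $u$ is a curve $\psi$ in the open set $\Omega$ such that $\dot\psi(t)=u(t,\psi(t))$.
\end{itemize}
A set is \emph{residual} if it contains a countable intersection of dense open sets.

Sections \ref{sec:obs} to \ref{sec:rec} lead to our main result.
\begin{thrm}
\label{thm:main}
There is a residual set $\cG_*\subset\cG$, depending only on $\Omega$ and $\omega$, with the following property. For each $g\in\cG_*$ and each $f$, there is a set of amplitudes $\cE\subset C([0,T])$ such that:
\begin{enumerate}
\item $\cE$ contains a residual subset of $C^\infty([0,T])$, as well as every continuous function that is $C^\infty$ on no interval.
\item If $\eta\in\cE$, and if two solutions $u$ and $u_{obs}$ of (\ref{eq:euler}) have a common characteristic on some interval $J$, then $u=u_{obs}$ on $[0,T]\times\Omega$.
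\end{enumerate}
\end{thrm}

The same force works for all pairs of solutions, all characteristics and all intervals. The solutions need not be small, close to each other or generic, and the stirring $\eta g$ can be arbitrarily weak. The observed particle need not visit $\omega$. The flow is determined even on the particles that never come near the float or near $\omega$.

We deduce a unique continuation property, and a statement about finitely many noisy positions.
\begin{thrm}
\label{thm:uc}
Let $g\in\cG_*$ and $\eta\in\cE$.
\begin{enumerate}
\item Two solutions of (\ref{eq:euler}) that agree on a non-empty open subset of $(0,T)\times\Omega$ are equal.
\item Suppose that $\overline\omega$ lies in an open ball $\omega'\subset\Omega$. Let $u_{obs}$ solve (\ref{eq:euler}), and let $u$ solve the same equations with $\eta g$ replaced by any continuous force vanishing outside $\omega$. If $u=u_{obs}$ on $J\times\omega'$, then $u=u_{obs}$ on $J\times\Omega$.
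\item Given $J$, a compact set $\Omega_0\subset\Omega$ and $R,\varepsilon>0$, there is $\delta>0$ with the following property. Let $u$ and $u_{obs}$ be solutions of (\ref{eq:euler}) bounded by $R$ in $H^5$, with characteristics $\psi$ and $\psi_{obs}$, where $\psi_{obs}(J)\subset\Omega_0$. If $|\psi-\psi_{obs}|\le\delta$ on a $\delta$-dense subset of $J$, then $\|u(t)-u_{obs}(t)\|_{H^4}\le\varepsilon$ for all $t\in[0,T]$.
\end{enumerate}
\end{thrm}
By the second point, the stirring need not be known when it takes place inside the observed ball.

In section \ref{sec:bfn}, we turn to reconstruction. We call $\eta$ \emph{rough} on $J$ if it is H\"older continuous there and if, for some $c>0$ and $\vartheta\in(0,1)$,
\begin{equation}
\label{eq:rough}
\max_I\eta-\min_I\eta\ge c\,|I|^{\vartheta}\quad\textrm{for every closed interval } I\subset J .
\end{equation}
Almost every Brownian path is rough \cite{HP13}. Given an estimate $z$ of $u_{obs}$ on $J$ and constants $K,K'>0$, one BFN iteration reads
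\begin{equation}
\label{eq:bfn}
\begin{array}{rl}
(F)&\left\{\begin{array}{rcl}
\dt u+P(u\cdot\nabla u)&=&P(f+\eta g)-K\,\mathbf{1}_J(t)\,(u-z)\\
u|_{t=0}&=&u_0
\end{array}\right.\medskip\\
(B)&\left\{\begin{array}{rcl}
\dt \tld u+P(\tld u\cdot\nabla\tld u)&=&P(f+\eta g)+K'\,\mathbf{1}_J(t)\,(\tld u-z)\\
\tld u|_{t=T}&=&u(T)
\end{array}\right.
\end{array}
\end{equation}
and the next iteration starts from $\tld u(0)$.

\begin{thrm}
\label{thm:bfn}
Let $g\in\cG_*$ and let $\eta$ be rough on $J$. Let $u_{obs}$ be a solution of (\ref{eq:euler}) bounded by $R$ in $H^5$, with a characteristic $\psi$ that stays in a compact set $\Omega_0\subset\Omega$ during $J$.
\begin{enumerate}
\item For each $\varepsilon>0$ there are $C,\gamma,\delta_0>0$, depending on $u_{obs}$ and $\psi$ only through $R$ and $\Omega_0$, such that the following holds for $0<\delta\le\delta_0$. From finitely many values of $\psi$ on $J$, known up to an error $\delta$, difference quotients and linear least squares produce $z\in L^\infty(J;X^5)$ with
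\begin{equation}
\label{eq:err}
E(z):=\sup_{t\in J}\|z(t)-u_{obs}(t)\|\le\varepsilon+C\delta^\gamma .
\end{equation}
\item Let $d=2$, $u_0\in X^5$ and $M=\sup|\nabla u_{obs}|$. Then (\ref{eq:bfn}) has a unique solution, and $w=u-u_{obs}$, $\tld w=\tld u-u_{obs}$ satisfy
\begin{equation}
\label{eq:contr}
\|\tld w(0)\|\le e^{2MT-(K+K')|J|}\,\|w(0)\|+2e^{2MT}E(z).
\end{equation}
If $\psi$ is known exactly, one can use at iteration $n$ an estimate $z_n$ with $E(z_n)\to0$. For $(K+K')|J|>2MT$, the successive initial states then converge to $u_{obs}(0)$ in $L^2$.
\end{enumerate}
\end{thrm}

The substance of this theorem is its first point, the second being an energy estimate of the kind used in \cite{AN12}. The size of the least squares problem comes from a compactness argument, so we have no rate in terms of $\varepsilon$. The next proposition marks some limits of these results.

\begin{prpstn}
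\label{prop:limits}
\begin{enumerate}
\item If $f=0$ and $g=0$, there are distinct smooth solutions that agree on an open set at all times. If $f=0$ and $d=2$, this also happens for some non-zero $g\in\cG$ and every smooth $\eta$.
\item Let the force in (\ref{eq:euler}) be arbitrary, let $\omega'\subset\Omega$ be open, and suppose that a characteristic of $u_{obs}$ avoids $\overline{\omega'}$ during $[0,T]$. Then no inequality
\begin{equation}
\label{eq:lip}
\|u(0)-u_{obs}(0)\|_{H^1(\Omega)}\le C\sup_{t\in[0,T]}\|u(t)-u_{obs}(t)\|_{H^1(\omega')}
\end{equation}
holds for all the solutions $u$ starting in an $X^5$ neighbourhood of $u_{obs}(0)$.
\end{enumerate}
\end{prpstn}

\begin{rmrk}
Theorem \ref{thm:main} has no counterpart for the inviscid equations of \cite{AN12}, whatever the force: a small change of the initial state does not affect the characteristics that start outside its support. The mechanism here is the pressure. Stirring in $\omega$ instantly creates a potential flow in the rest of $\Omega$. This flow deforms the hidden vorticity, and the resulting pressure accelerates the float.
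\end{rmrk}

The proof borrows several ideas. That one generic input can replace all inputs is Sussmann's theorem for finite-dimensional analytic systems \cite{Sus79}, and irregular inputs are used to separate terms in \cite{HP13,KNS20}. Proposition \ref{prop:kato} adapts Kato's proof of the smoothness of particle paths \cite{Kat00}. The generation of new directions by the quadratic term comes from Agrachev and Sarychev \cite{AS05}, and the production of a prescribed stress by oscillations from convex integration \cite{DS13}. The last step is a variant of the linearized Calder\'on problem \cite{Cal80}, for which we use the Kelvin transform and the continuation argument of Dos Santos Ferreira, Kenig, Sj\"ostrand and Uhlmann \cite{DKSU09}. The versions that we need are all proved below.

Section \ref{sec:concl} contains some concluding remarks.

\section{Quantities observed along a characteristic}
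\label{sec:obs}

We use the following classical facts \cite{BB74,Tem75,Kat67}. The projector $P$ is bounded on each $H^k(\Omega)$, $k\ge0$. The Euler equations are locally well posed in $X^5$, in both time directions, and they propagate higher regularity. For $d=2$ the solutions are global. If $(\mathsf h_j)$ is a basis of the finite-dimensional space of curl-free fields in $X^\infty$, then for $k\ge1$
\begin{equation}
\label{eq:hodge}
\|V\|_{H^k}\le C\Big(\|\dv V\|_{H^{k-1}}+\|\curl V\|_{H^{k-1}}+\|V\cdot n\|_{H^{k-1/2}(\partial\Omega)}+\sum_j\Big|\int_\Omega V\cdot\mathsf h_j\Big|\Big).
\end{equation}
Finally, if $\dv V=0$ and $B'\Subset B$ are balls in $\Omega$, then for every $N$
\begin{equation}
\label{eq:int}
\|V\|_{H^k(B')}\le C\big(\|\curl V\|_{H^{k-1}(B)}+\|V\|_{H^{-N}(B)}\big).
\end{equation}

We introduce the commutative product
\begin{equation}
\label{eq:star}
a*b=P(a\cdot\nabla b+b\cdot\nabla a)=P\dv(a\otimes b+b\otimes a),
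\end{equation}
and we denote by $\cS(g)$ the smallest vector subspace of $X^\infty$ that contains $Pg$ and is stable under $*$.

\subsection{Material derivatives}

An \emph{expression} is a map $Q:[0,T]\times X^\infty\to C^\infty(\overline\Omega)$ built from the components of $u$ and from smooth functions of $(t,x)$ by finitely many sums, products, space derivatives and applications of $P$. It is a polynomial in $u$, and we write $Q'$ for its derivative in $u$. For $a\in X^\infty$, we define two derivations of the algebra of expressions:
\begin{equation}
\label{eq:deriv}
\cL_aQ=Q'[a],\qquad \cD Q=\dt Q+Q'[P(f-u\cdot\nabla u)]+u\cdot\nabla Q .
\end{equation}
A \emph{word} of length $k$ is a vector expression obtained by applying to $u$ a succession of $k$ operators, each equal to $\cD$ or $\cL_{Pg}$. Let $\cA_k$ be the algebra generated by the smooth functions of $(t,x)$ and the components of the words of length at most $k$. Let $\cA=\bigcup_k\cA_k$.

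Although $\cD$ seems to cost a derivative, a single norm controls all the words.

\begin{prpstn}
\label{prop:kato}
For $Q\in\cA$ and $R>0$, the norm $\|Q(t,u)\|_{H^3}$ is bounded on the set where $t\in[0,T]$ and $\|u\|_{H^3}\le R$.
\end{prpstn}

\noindent\emph{Proof.} Let $\cB_k$ be the algebra generated by $\cA_k$ and the first space derivatives of its elements. The operator $\cL_{Pg}$ commutes with $\partial_i$, and
\begin{equation}
\label{eq:comm}
\partial_i\cD Q=\cD\partial_iQ+\partial_iu\cdot\nabla Q .
\end{equation}
Hence both derivations map $\cA_k$ into $\cA_{k+1}$ and $\cB_k$ into $\cB_{k+1}$. Extend $n$ smoothly to $\overline\Omega$. We claim that, for a word $V$ of length $k\ge1$:
\begin{itemize}
\item $\dv V$ and the components of $\curl V$ belong to $\cB_{k-1}$;
\item $V\cdot n$ agrees on $\partial\Omega$ with an element of $\cA_{k-1}$;
\item each $V\cdot\mathsf h_j$ has the same integral as an element of $\cA_{k-1}$.
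\end{itemize}
This is clear for $V=\cL_{Pg}u=Pg$. For $V=\cD u=Pf+(I-P)(u\cdot\nabla u)$, we have
\[
\dv V=\sum_{i,j}\partial_iu_j\,\partial_ju_i,\qquad \curl V=\curl f,
\]
\[
V\cdot n=-u\cdot(u\cdot\nabla n)\ \textrm{ on }\partial\Omega,\qquad\int_\Omega V\cdot\mathsf h_j=\int_\Omega f\cdot\mathsf h_j .
\]
To go from $k$ to $k+1$, we apply $\cD$ or $\cL_{Pg}$ to the identities at rank $k$. For the first property we use (\ref{eq:comm}). For the other two, we note that both derivations preserve the expressions that vanish on $\partial\Omega$, and those of zero integral, because $u$ is tangent and divergence-free.

As $H^2$ and $H^3$ are algebras, the proposition follows from the claim and (\ref{eq:hodge}) by induction on $k$. \hfill$\Box$\medskip

A polynomial map that is bounded on balls is Lipschitz on balls, by polarization. So each $Q\in\cA$ extends to a continuous map from $[0,T]\times X^3$ to $H^3\subset C^1(\overline\Omega)$. For a solution $u$ of (\ref{eq:euler}) and a characteristic $\psi$ of $u$, we set $Q_u(t)=Q(t,u(t))(\psi(t))$. Then $Q_u$ is $C^1$ and
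\begin{equation}
\label{eq:chain}
\frac{d}{dt}Q_u=(\cD Q)_u+\eta\,(\cL_{Pg}Q)_u .
\end{equation}
If $u$ is smooth in space, this is the chain rule. In general, we approximate $u(t_0)$ in $X^5$ by smooth data. Near $t_0$ the corresponding solutions converge to $u$ in $H^3$, uniformly in time, and we pass to the limit in the integrated form of (\ref{eq:chain}).

\subsection{Choice of the amplitude}

\begin{prpstn}
\label{prop:eta}
For any $f$ and $g$, there is a set $\cE$ satisfying the first point of theorem \ref{thm:main} and the following property. If $\eta\in\cE$, and if $u$ and $u_{obs}$ solve (\ref{eq:euler}) on $J$ and have a common characteristic there, then $Q_u=Q_{u_{obs}}$ on $J$ for every $Q\in\cA$.
\end{prpstn}

\noindent\emph{Proof.} Let $Q$ be a component of a word, and let $r\ge1$ be an integer. Consider any amplitude, and any two solutions with a common characteristic, such that $Q_u=Q_{u_{obs}}$ on an interval $I$. By (\ref{eq:chain}),
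\begin{equation}
\label{eq:q01}
q_0+\eta\,q_1=0\quad\textrm{on } I,
\end{equation}
where
\[
q_0=(\cD Q)_u-(\cD Q)_{u_{obs}},\qquad q_1=(\cL_{Pg}Q)_u-(\cL_{Pg}Q)_{u_{obs}} .
\]
Suppose that, on $I$, both solutions are bounded by $r$ in $H^3$ and $|q_1|\ge1/r$. Then $\eta=-q_0/q_1$. We differentiate this identity with (\ref{eq:chain}), replace $\eta$ by $-q_0/q_1$, and repeat. We find that $\eta$ is $C^\infty$ on $I$, and that $q_1^{2k+1}\eta^{(k)}$ is a polynomial in the values, along the two solutions, of finitely many elements of $\cA$. The polynomial and these elements depend only on $Q$ and $k$. Proposition \ref{prop:kato} therefore gives
\[
|\eta^{(k)}|\le M_k(Q,r)\quad\textrm{on } I,
\]
with constants independent of $\eta$, of $I$, of the solutions and of the characteristic.

We enumerate the countably many pairs $(Q,r)$, and we let $M_k$ be the maximum of $M_k(Q,r)$ over the first $k+1$ pairs. We define $\cE$ as the set of continuous $\eta$ for which there is \emph{no} interval where $\eta$ is $C^\infty$ and satisfies $|\eta^{(k)}|\le M_k$ for all large $k$.

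For an interval $I$ with rational endpoints and an integer $k_0$, consider the $\eta\in C^\infty([0,T])$ such that $|\eta^{(k)}|\le M_k$ on $I$ for all $k\ge k_0$. They form a closed set. Its interior is empty, as one sees by adding $\lambda^{-N}\sin\lambda t$, with $N$ and then $\lambda$ large. This proves the first point of theorem \ref{thm:main}.

Now let $\eta\in\cE$. The word $u$ takes the same value $\dot\psi$ along both solutions. If a component $Q$ of a word takes the same values on $J$, then $q_1=0$ on $J$: otherwise the discussion above, on a subinterval, would contradict $\eta\in\cE$. Then $q_0=0$ by (\ref{eq:q01}). By induction all the words take the same values, and so do all the elements of $\cA$. \hfill$\Box$

\subsection{Linear quantities}

For $a,b,c\in X^\infty$, we define linear maps, bounded from $X^5$ to $H^3$, by
\begin{equation}
\label{eq:m}
\begin{array}{rcl}
m_a(v)&=&a\cdot\nabla v-a*v,\\
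m_{a,b}(v)&=&b\cdot\nabla m_a(v)-m_a(b*v),\\
m_{a,b,c}(v)&=&c\cdot\nabla m_{a,b}(v)-m_{a,b}(c*v).
\end{array}
\end{equation}

\begin{prpstn}
\label{prop:lin}
If $a,b,c\in\cS(g)$, the components of $m_{a,b}(u)$ and $m_{a,b,c}(u)$ belong to $\cA$.
\end{prpstn}

\noindent\emph{Proof.} Let $\cT_a=\cL_a\cD-\cD\cL_a$. From (\ref{eq:deriv}) and the symmetry of second derivatives,
\[
\cT_aQ=a\cdot\nabla Q-Q'[a*u],\qquad \cL_b\cT_a-\cT_a\cL_b=-\cL_{a*b} .
\]
The algebra $\cA$ is stable under $\cD$. Hence the vector space of those $a$ for which $\cL_a\cA\subset\cA$ is stable under $*$. It contains $Pg$, and thus $\cS(g)$. So $\cT_a\cA\subset\cA$ for $a\in\cS(g)$. It remains to note that $m_{a,b}(u)=\cT_b\cT_au$ and $m_{a,b,c}(u)=\cT_c\cT_b\cT_au$. \hfill$\Box$\medskip

By density of $X^\infty$, the extensions of these elements of $\cA$ are still given by (\ref{eq:m}) on $X^5$.

\section{Generic stirring profiles}
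\label{sec:gen}

We show here that a single generic profile generates, approximately, the divergence of any stress supported in a small ball.

Let $B_0\Subset\omega$ and $B_1\Subset\Omega$ be open balls with disjoint closures. On the torus, all balls are taken small enough to be Euclidean. We write $\|\cdot\|_{-N}$ for the norm of the dual of $H^N(\Omega)$, and we set
\[
\|a\|_{B_1}=\|a\|_{-3}+\|a\|_{H^5(B_1)},
\]
\[
\cZ(B_0)=\{P\dv\Sigma:\ \Sigma\in C_c^\infty(B_0)\textrm{ is a symmetric matrix field}\}.
\]
For orthogonal unit vectors $e,\xi$, a function $\phi\in C^2_c(B_0)$, an integer $j$ and $\lambda\ge1$, we define the wave packet
\begin{equation}
\label{eq:packet}
Y_j[\phi]=\lambda^{-1}(e\,\partial_\xi-\xi\,\partial_e)\big(\phi\sin(\lambda\xi\cdot x+j\pi/2)\big),
\end{equation}
where $\partial_\xi=\xi\cdot\nabla$ and $\partial_e=e\cdot\nabla$. It is divergence-free and compactly supported, hence fixed by $P$.

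We write $V=O_\lambda(\rho)$ if $\|V\|_{H^k}\le C_k\rho\lambda^k$ for all $k\ge0$ and $\lambda\ge1$. For smooth $\phi$,
\[
Y_j[\phi]=\phi\,e\cos(\lambda\xi\cdot x+j\pi/2)+O_\lambda(\lambda^{-1}).
\]

\begin{prpstn}
\label{prop:gen}
There is a residual set $\cG_*\subset\cG$ with the following property. For $g\in\cG_*$ and $x_0\in\Omega$, there are balls $B_0$ and $B_1\ni x_0$ as above such that $\cZ(B_0)$ lies in the closure of $\cS(g)$ for the norm $\|\cdot\|_{B_1}$.
\end{prpstn}

\noindent\emph{Proof. Reduction.} Countably many pairs $(B_0,B_1)$ suffice for all the points $x_0$, so we fix one pair. By the embedding $H^2\subset L^\infty$ and (\ref{eq:int}),
\begin{equation}
\label{eq:L1}
\|P\dv\Sigma\|_{B_1}\le C\|\Sigma\|_{L^1}\quad\textrm{for }\Sigma\in C_c^\infty(B_0).
\end{equation}
Countably many matrices $\Sigma=\theta^2e\otimes e$, with $\theta\in C_c^\infty(B_0)$ and $|e|=1$, span a dense subspace of the symmetric $L^1(B_0)$ fields. Fix one of them and $\varepsilon>0$, and consider the $g$ for which the distance from $P\dv\Sigma$ to $\cS(g)$ is less than $\varepsilon$. This set is open, since each iterated product of $Pg$ depends continuously on $g$. It is enough to prove that it is dense.

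Let $g_0\in\cG$ and $r\ge0$ be an integer. We look for a suitable $g$ close to $g_0$ in $C^r$. Choose a unit vector $\xi\perp e$, and put $a_0=Pg_0$ and $\mu=\xi\cdot a_0$. There is a divergence-free field in $C_c^\infty(\omega)$ equal to $\xi$ on $B_0$. Adding a small multiple of it to $g_0$ shifts $\mu$ by a constant on $B_0$, so we may assume that $\mu\ne0$ almost everywhere in $B_0$. By (\ref{eq:L1}), we may then also assume that $\mu\neq0$ on $\supp\theta$.

\emph{Amplification of a small packet.} We set
\[
k=r+2,\qquad \rho=\lambda^{-r-1},\qquad\phi=\mu^{-k}\theta,\qquad g=g_0+\rho\,Y_0[\phi].
\]
Then $g\to g_0$ in $C^r$ as $\lambda\to\infty$, and $a=Pg=a_0+\rho Y_0[\phi]$. Define $v_0=a$ and $v_{j+1}=a*v_j$. These fields belong to $\cS(g)$. Let $\bar v_j$ be the fields defined in the same way from $a_0$, which do not depend on $\lambda$. We claim that, for $j\ge1$,
\begin{equation}
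\label{eq:amp}
v_j=\bar v_j+2\rho\lambda^j\,Y_j[\mu^j\phi]+O_\lambda(\rho\lambda^{j-1}).
\end{equation}
Indeed, the product with $a_0$ or with a packet maps $O_\lambda(1)$ to $O_\lambda(\lambda)$, and
\[
a_0*Y_j[\mu^j\phi]=\lambda\,Y_{j+1}[\mu^{j+1}\phi]+O_\lambda(1).
\]
As $\rho\lambda\le1$, expanding $a*a$ gives (\ref{eq:amp}) for $j=1$. In the step from $j$ to $j+1$, the remaining terms are the product of $a$ with the error, $\rho Y_0[\phi]*\bar v_j$, and $2\rho^2\lambda^jY_0[\phi]*Y_j[\mu^j\phi]$. All three are $O_\lambda(\rho\lambda^j)$.

Since $\rho\lambda^k=\lambda$, the field $b=v_k/(2\lambda)\in\cS(g)$ satisfies
\begin{equation}
\label{eq:b}
b=\theta\,e\cos(\lambda\xi\cdot x+k\pi/2)+O_\lambda(\lambda^{-1}).
\end{equation}
Outside $\overline{B_0}$, the fields $v_0,\dots,v_k$ are bounded in $L^2$ by (\ref{eq:amp}), and $\curl v_{j+1}=\curl(a_0\cdot\nabla v_j+v_j\cdot\nabla a_0)$. By induction and (\ref{eq:int}), they are bounded in $C^\infty_{loc}(\Omega\setminus\overline{B_0})$. Hence $b\to0$ in this space.

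\emph{Averaging.} By (\ref{eq:b}),
\[
2b\otimes b-\Sigma=\Sigma\cos(2\lambda\xi\cdot x+k\pi)+O(\lambda^{-1})\quad\textrm{in }L^1(\Omega).
\]
For $\varphi\in H^3(\Omega)$, one integration by parts in the oscillating term gives
\[
\Big|\int_\Omega(b*b-P\dv\Sigma)\cdot\varphi\Big|=\Big|\int_\Omega(2b\otimes b-\Sigma):\nabla P\varphi\Big|\le\frac C\lambda\|\varphi\|_{H^3}.
\]
Near $\overline{B_1}$, the curl of $b*b-P\dv\Sigma$ is $2\curl(b\cdot\nabla b)$, which tends to zero with all its derivatives. By (\ref{eq:int}), $\|b*b-P\dv\Sigma\|_{B_1}\to0$. As $b*b\in\cS(g)$, this ends the proof. \hfill$\Box$

\section{Recovery of the velocity field}
\label{sec:rec}

The problem is now linear and independent of time. This section is devoted to the following result.

\begin{prpstn}
\label{prop:total}
Let $g\in\cG_*$, $x_0\in\Omega$ and $v\in X^5$. If
\begin{equation}
\label{eq:zero}
m_{a,b}(v)(x_0)=m_{a,b,c}(v)(x_0)=0
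\end{equation}
for all $a,b,c\in\cS(g)$, then $v=0$.
\end{prpstn}

Let $B_0$ and $B_1$ be given by proposition \ref{prop:gen}. We first extend (\ref{eq:zero}) to all $a,b,c\in\cZ(B_0)$. Say that a sequence in $X^2$ converges \emph{with $k$ derivatives} if it converges for one of the norms $\|\cdot\|_{-N}$, and in $H^k$ near $x_0$. We have
\[
\int_\Omega(a*V)\cdot\varphi=-\int_\Omega(a\otimes V+V\otimes a):\nabla P\varphi
\]
and $\curl(a*V)=\curl(a\cdot\nabla V+V\cdot\nabla a)$. Together with (\ref{eq:int}), this gives two rules, for $3\le k\le5$ and $a_n,a\in X^\infty$:
\begin{itemize}
\item if $\|a_n-a\|_{B_1}\to0$ and $V\in X^k$, then $a_n*V\to a*V$ with $k-1$ derivatives;
\item if $V_n\to V$ with $k$ derivatives, then $a*V_n\to a*V$ with $k-1$ derivatives.
\end{itemize}
When (\ref{eq:m}) is expanded, each term is obtained from $v\in X^5$ by at most three operations: first some products $*$, then some local operators of the form $a\cdot\nabla$. If one of $a,b,c$ converges for $\|\cdot\|_{B_1}$ while the others are fixed, each term therefore converges in $H^2$ near $x_0$, and thus at $x_0$. Treating $a$, $b$ and $c$ in turn, we obtain (\ref{eq:zero}) on $\cZ(B_0)$.

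Let $N(x,y)$ be the symmetric Green function of the Neumann (or periodic) Laplacian, so that $-\Delta_xN(x,y)=\delta_y(x)-|\Omega|^{-1}$. For $\Sigma$ compactly supported in $B_0$,
\begin{equation}
\label{eq:green}
P\dv\Sigma=\nabla h\ \textrm{ outside }\supp\Sigma,\qquad h(x)=\int\nabla_y^2N(x,y):\Sigma(y)\,dy .
\end{equation}

\subsection{Case 1: inside the stirred ball}

Let $\cZ_0$ be the space of the fields $\Delta Y$, with $Y\in C_c^\infty(B_0)$ and $\dv Y=0$. Since $\Delta Y=\dv(\nabla Y+\nabla Y^T)$, we have $\cZ_0\subset\cZ(B_0)$. We claim that, for $V\in X^4$,
\begin{equation}
\label{eq:claim}
\big(a*(b*V)\big)(x_0)=0\ \textrm{ for all }a,b\in\cZ_0\quad\Longrightarrow\quad V=0\textrm{ in }B_0 .
\end{equation}

Put $S(y)=\nabla_y^2\partial_{x_1}N(x_0,y)$. This symmetric matrix is harmonic in the connected set $\Omega\setminus\{x_0\}$ and unbounded near $x_0$. It is therefore non-zero on a dense set. By (\ref{eq:star}) and (\ref{eq:green}), the hypothesis in (\ref{eq:claim}) gives
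\[
\int_{B_0}a\cdot S\,(b*V)=0 .
\]
We choose $b=-\lambda^{-2}\Delta Y_0[\theta]$ and $a=-\lambda^{-2}\Delta Y_1[\theta]$, with $\theta\in C_c^\infty(B_0)$. As $V\in C^2$, we have in $L^2$
\[
a=Y_1[\theta]+O(\lambda^{-1}),\qquad b*V=\lambda\,Y_1[(V\cdot\xi)\theta]+O(1).
\]
Dividing by $\lambda$ and letting $\lambda\to\infty$, we get $\int\theta^2(V\cdot\xi)(e\cdot Se)=0$. Hence $(V\cdot\xi)(e\cdot Se)=0$ in $B_0$, for all orthogonal unit vectors $e$ and $\xi$.

Suppose that $V(y)\ne0$. For every $e$ not parallel to $V(y)$, there is $\xi\perp e$ with $V(y)\cdot\xi\ne0$, so that $e\cdot S(y)e=0$. It follows that $S(y)=0$. Thus $V$ vanishes on a dense subset of $B_0$, and (\ref{eq:claim}) is proved.

For $a,b\in\cZ_0$, the fields $a$ and $b$ vanish near $x_0$, so that
\begin{equation}
\label{eq:near}
m_{a,b}(V)=a*(b*V)\quad\textrm{near }x_0 .
\end{equation}
By (\ref{eq:zero}) and (\ref{eq:claim}), $v=0$ in $B_0$. Consequently $b*v=0$, and $m_{a,b}(v)$ vanishes near $x_0$. The second equality in (\ref{eq:zero}) then reduces to $m_{a,b}(c*v)(x_0)=0$. Using (\ref{eq:near}) and (\ref{eq:claim}) with $V=c*v$, we arrive at
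\begin{equation}
\label{eq:inB}
v=0\quad\textrm{and}\quad c*v=0\quad\textrm{in }B_0,\ \textrm{ for all }c\in\cZ(B_0).
\end{equation}

\subsection{Case 2: outside the stirred ball}

\noindent\emph{An orthogonality relation.} We set $W_{ji}=\partial_jv_i-\partial_iv_j$ and
\[
\Phi(h,h')=\int_\Omega\sum_{i,j}W_{ji}\,\partial_jh\,\partial_ih' .
\]
Let $c=P\dv\Sigma$ and $c'=P\dv\Sigma'$ be in $\cZ(B_0)$, with potentials $h$ and $h'$ given by (\ref{eq:green}). As $\curl c$ is supported in $B_0$, where $v=0$, we have
\[
(c\cdot\nabla v+v\cdot\nabla c)_i=\partial_i(c\cdot v)+\sum_jc_jW_{ji} .
\]
We integrate against $c'$ and use (\ref{eq:inB}):
\begin{equation}
\label{eq:orth}
\Phi(h,h')=\int_\Omega c'\cdot(c*v)=\int_\Omega\dv\Sigma'\cdot(c*v)=0 .
\end{equation}

Let $G$ be the connected component of $\Omega\setminus\supp W$ that contains $B_0$. For $y,y'\in G$, put $F(y,y')=\Phi(N(\cdot,y),N(\cdot,y'))$. By (\ref{eq:green}) and (\ref{eq:orth}), $\nabla_y^2\nabla_{y'}^2F=0$ on $B_0\times B_0$. These derivatives are harmonic in each variable, so they vanish on $G\times G$.

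Let $\varrho$ and $\varrho'$ be smooth functions, compactly supported in a ball contained in $G$, and orthogonal to the affine functions. Write $N\varrho=\int N(\cdot,y)\varrho(y)\,dy$. On this ball $\nabla_y^2F(y,\cdot)$ is affine. Hence $\int F(\cdot,y')\varrho'(y')\,dy'$ is affine too, and
\begin{equation}
\label{eq:orth2}
\Phi(N\varrho,N\varrho')=0 .
\end{equation}
By bilinearity, $\varrho$ and $\varrho'$ may take complex values.

\medskip\noindent\emph{Exponential test functions.} Suppose that $G\ne\Omega$. Then $G$ has a boundary point in $\Omega$. Take a point of $G$ very close to it, and the largest open ball with this centre that avoids $\supp W$. After a translation, a rotation and a dilation, we may assume that
\[
\{|x|<1\}\subset G,\qquad e_1\in\supp W,\qquad\{|x|<4\}\subset\Omega ,
\]
where $e_1$ is the first vector of the canonical basis.

Fix $\kappa\in\RR^d\setminus\{0\}$ orthogonal to $e_1$, and let $\tau\to+\infty$. The constants below may depend on $\kappa$. Let $\sigma=\tau e_1+i\kappa$, and let $\beta$ be one of the vectors
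\[
\beta_1=|\kappa|\,e_1+i\tau\frac{\kappa}{|\kappa|},\qquad\beta_2=i\sqrt{\tau^2-|\kappa|^2}\ e_1\times\frac{\kappa}{|\kappa|},
\]
the second being used only if $d=3$. For the bilinear scalar product, $\beta\cdot\sigma=0$ and $\beta\cdot\beta=-\sigma\cdot\sigma$. Thus the vectors $\zeta_\pm=(\sigma\pm\beta)/2$ satisfy
\[
\zeta_\pm\cdot\zeta_\pm=0,\qquad \mathrm{Re}\,\zeta_\pm=\frac\tau2e_1+O(1).
\]
Let $\iota(x)=x/|x|^2$. By the Kelvin transform, the functions
\[
k_\pm=|x|^{2-d}\,e^{\zeta_\pm\cdot(\iota(x)-e_1)},\qquad k^0_\pm=|x|^{2-d}\,e^{-\zeta_\pm\cdot e_1}\big(1+\zeta_\pm\cdot\iota(x)\big)
\]
are harmonic in $\RR^d\setminus\{0\}$. At infinity, $k_\pm-k^0_\pm$ is $O(|x|^{-d})$ and its gradient is $O(|x|^{-d-1})$.

Let $\chi_0$ be a smooth function, equal to $0$ near the origin and to $1$ for $|x|\ge1/2$. Then
\[
\varrho_\pm=-\Delta\big(\chi_0(k_\pm-k^0_\pm)\big)
\]
is supported in $\{|x|\le1/2\}$. By Green's formula on large balls, it is orthogonal to the affine functions, so (\ref{eq:orth2}) applies to $\varrho_-$ and $\varrho_+$.

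Let $\chi\in C_c^\infty(\{|x|<3\})$ be equal to $1$ for $|x|\le2$. The difference $N\varrho_\pm-\chi\chi_0(k_\pm-k^0_\pm)$ solves a Neumann (or periodic) problem whose source is $[\Delta,\chi](k_\pm-k_\pm^0)$. This source is supported where $|\iota(x)|\le1/2$, so it is $O(\tau e^{-\tau/4})$. For $1\le|x|\le3$, the function $k_\pm^0$ and its gradient are $O(\tau e^{-\tau/2})$. Therefore, in $L^2(\Omega\setminus\{|x|<1\})$,
\[
\nabla N\varrho_\pm=\nabla(\chi k_\pm)+O(\tau e^{-\tau/4}),\qquad\nabla(\chi k_\pm)=O(\tau).
\]
As $W$ vanishes in the unit ball, (\ref{eq:orth2}) gives
\begin{equation}
\label{eq:small}
\Phi(\chi k_-,\chi k_+)=O(\tau^2e^{-\tau/4}).
\end{equation}

\medskip\noindent\emph{Reduction to a Laplace transform.} We integrate by parts, using the antisymmetry of $W$ and the identities $\sum_j\partial_jW_{ji}=\Delta v_i$ and $\dv\Delta v=0$:
\[
\Phi(\chi k_-,\chi k_+)=-\frac12\int\chi^2\Delta v\cdot(k_-\nabla k_+-k_+\nabla k_-)\,dx .
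\]
The Jacobian matrix $\iota'(x)$ is the product of $|x|^{-2}$ and a symmetric orthogonal matrix, which is the same at $x$ and at $\iota(x)$. With $y=\iota(x)$, we have $dx=|x|^{2d}dy$ and
\[
k_-\nabla k_+-k_+\nabla k_-=|x|^{4-2d}\,e^{\sigma\cdot(y-e_1)}\,\iota'(x)\beta .
\]
Let $A(y)=\iota'(y)^T(\chi^2\Delta v)(\iota(y))$ be the pull-back of $\chi^2\Delta v$, seen as a 1-form. It is $C^1$ and compactly supported, because $v\in C^3$ and $\Delta v=0$ in the unit ball. Estimate (\ref{eq:small}) becomes
\begin{equation}
\label{eq:laplace}
\beta\cdot\widehat A=O(\tau^2e^{3\tau/4}),\qquad\textrm{where }\ \widehat A=\int A(y)\,e^{\sigma\cdot y}\,dy .
\end{equation}

The same transform of $\partial_jA_l-\partial_lA_j$ is $\sigma_l\widehat A_j-\sigma_j\widehat A_l$. Take an orthonormal basis that begins with $e_1$ and $\kappa/|\kappa|$. Up to sign, these quantities are then $i\beta_1\cdot\widehat A$ and, if $d=3$, also $\tau\widehat A_3$ and $i|\kappa|\widehat A_3$. All of them are controlled by (\ref{eq:laplace}). So every component $\Theta$ of $\curl A$ satisfies
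\[
\int\Theta(y)\,e^{\tau y_1+i\kappa\cdot y}\,dy=O(e^{4\tau/5}).
\]
It follows that the entire function
\[
s\longmapsto\int_{y_1>4/5}\Theta(y)\,e^{s(y_1-4/5)+i\kappa\cdot y}\,dy
\]
is bounded on the positive real axis. It is also bounded for $\mathrm{Re}\,s\le0$, and it is of exponential type. By the Phragm\'en--Lindel\"of theorem in the two remaining quadrants, it is bounded, hence constant. It tends to $0$ as $s\to-\infty$, so it vanishes. This holds for every $\kappa$, and Fourier inversion gives $\curl A=0$ for $y_1>4/5$.

Pull-backs preserve closed forms, so $\curl\Delta v=0$ in a ball centred at $e_1$. Since $\Delta v$ is divergence-free, it is harmonic in this ball. It vanishes on the part where $|x|<1$, hence in the whole ball. Then $W$ is harmonic there, and vanishes for the same reason. This contradicts $e_1\in\supp W$.

Thus $G=\Omega$ and $W=0$. The field $v$ is then harmonic in $\Omega$ and vanishes in $B_0$, so $v=0$. Proposition \ref{prop:total} is proved.

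\subsection{Proof of theorems \ref{thm:main} and \ref{thm:uc}}

Let $\cG_*$ and $\cE$ be given by propositions \ref{prop:gen} and \ref{prop:eta}. Suppose that $u$ and $u_{obs}$ have a common characteristic $\psi$ on $J$, and let $t\in J$. By propositions \ref{prop:eta} and \ref{prop:lin}, and by linearity, $v=u(t)-u_{obs}(t)$ satisfies (\ref{eq:zero}) at $x_0=\psi(t)$. Proposition \ref{prop:total} gives $u=u_{obs}$ on $J\times\Omega$. So far we have used the equation only on $J$. Forward and backward uniqueness for (\ref{eq:euler}) extend the equality to $[0,T]$, and theorem \ref{thm:main} follows.

The first point of theorem \ref{thm:uc} is immediate, since two solutions that agree on an open set share a piece of characteristic.

For the second point, the difference of the two forces is, in $\omega'$ and for $t\in J$, the gradient of the difference of the pressures. This gradient vanishes in a connected shell along $\partial\omega'$. The difference of the forces is therefore the gradient of a function compactly supported in $\omega'$, which can be absorbed in the pressure. So $u$ solves (\ref{eq:euler}) on $J$, and the argument above applies.

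If the third point were false, there would be counterexamples with $\delta\to0$. The solutions are bounded in $H^5$ and uniformly Lipschitz in time with values in $H^4$. Along a subsequence, they converge in $C([0,T];H^4)$ to two solutions at distance at least $\varepsilon$. The characteristics are uniformly Lipschitz, and a further subsequence converges on $J$ to a common characteristic lying in $\Omega_0$. This contradicts theorem \ref{thm:main}.

\section{Reconstruction and nudging}
\label{sec:bfn}

\subsection{Rough amplitudes: proof of theorem \ref{thm:bfn}}

We first show that, for each $Q\in\cA$ and each $t\in J$, the value $Q_{u_{obs}}(t)$ can be computed from finitely many data, with an error $O(\delta^\gamma)$. Here $\gamma>0$ depends on $Q$, and the bound is uniform in $t$. By (\ref{eq:chain}) and proposition \ref{prop:kato}, each function $Q_{u_{obs}}$ is bounded and Lipschitz, with constants controlled by $R$.

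For the word $u$, whose value is $\dot\psi$, a difference quotient of step $\sqrt\delta$ has an error $O(\sqrt\delta)$. Suppose now that $Q_{u_{obs}}$ is available with a small error $\delta'$. Write (\ref{eq:chain}) as
\[
\frac d{dt}Q_{u_{obs}}=q_0+\eta q_1,\qquad q_0=(\cD Q)_{u_{obs}},\quad q_1=(\cL_{Pg}Q)_{u_{obs}} .
\]
Let $I\subset J$ be an interval of small length $H$ containing $t$. Choose subintervals $I_+$ and $I_-$ of length $H^\ell$, containing respectively a maximum and a minimum point of $\eta$ on $I$. If $\ell>1$ is fixed large enough, the H\"older continuity and (\ref{eq:rough}) show that the means $\eta_\pm$ of $\eta$ on $I_\pm$ satisfy $\eta_+-\eta_-\ge cH^\vartheta/2$. The difference quotients of the available values across $I_\pm$ are
\[
q_0(t)+\eta_\pm\,q_1(t)+O(H+\delta'H^{-\ell}).
\]
We take $H^{\ell+1}=\delta'$ and solve these two equations. This gives $q_0(t)$ and $q_1(t)$ with an error $O(H^{1-\vartheta})$. By induction we obtain all the words. An element of $\cA$ is a polynomial in the words, whose smooth coefficients we evaluate at the measured position $\widehat\psi(t)$.

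Next, let $(m^j)_{j\ge1}$ enumerate the maps $m_{a,b}$ and $m_{a,b,c}$, where $a,b,c$ run over the iterated products of $Pg$. Let $\Omega_1\subset\Omega$ be a compact neighbourhood of $\Omega_0$. There is an integer $n$ such that, for all $v\in X^5$ and $x\in\Omega_1$,
\begin{equation}
\label{eq:compact}
\|v\|^2\le\frac{\varepsilon^2}{R^2}\|v\|_{H^5}^2+n\sum_{j\le n}|m^j(v)(x)|^2 .
\end{equation}
Otherwise we would have counterexamples $(v_n,x_n)$ with $\|v_n\|=1$, which are bounded in $H^5$. Along a subsequence, $x_n\to x$ and $v_n\to v$ weakly in $X^5$, with $\|v\|=1$. Each $m^j(v_n)$ converges weakly in $H^3$, hence uniformly. So $m^j(v)(x)=0$ for all $j$, which contradicts proposition \ref{prop:total}.

For $t\in J$, let $\widehat m^j$, $j\le n$, be the computed values of $m^j(u_{obs}(t))(\psi(t))$. We define $z(t)$ as the minimizer over $X^5$ of
\[
\mathcal J(v)=\frac{\varepsilon^2}{R^2}\|v\|_{H^5}^2+n\sum_{j\le n}\big|m^j(v)(\widehat\psi(t))-\widehat m^j\big|^2 .
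\]
For small $\delta$ we have $\widehat\psi(t)\in\Omega_1$, and the quadratic part of $\mathcal J$ is the right-hand side of (\ref{eq:compact}). As $m^j(u_{obs}(t))$ is bounded in $C^1$, we get
\[
\|z(t)-u_{obs}(t)\|^2\le\mathcal J(u_{obs}(t))-\mathcal J(z(t))\le\varepsilon^2+C\delta^{2\gamma}.
\]
We do this at the nodes of a time grid of step $\delta$, and take $z$ piecewise constant. Since $u_{obs}$ is Lipschitz in time with values in $L^2$, we obtain (\ref{eq:err}).

For the second point, the systems $(F)$ and $(B)$ are two-dimensional Euler equations with a force in $L^\infty(0,T;X^5)$ and a damping that is constant in space. Their vorticity stays bounded, so they have unique global solutions. The energy estimate for $w$ gives
\[
\frac d{dt}\|w\|\le(M-K\mathbf 1_J)\|w\|+K\mathbf 1_J\,E(z).
\]
We integrate this inequality, and its analogue for $\tld w$ in reversed time:
\[
\|w(T)\|\le e^{MT}\big(e^{-K|J|}\|w(0)\|+E(z)\big),
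\]
\[
\|\tld w(0)\|\le e^{MT}\big(e^{-K'|J|}\|w(T)\|+E(z)\big).
\]
This proves (\ref{eq:contr}). With exact data, we make $E(z_n)$ tend to $0$ by choosing first $\varepsilon$ and then $\delta$ small. The convergence follows by iterating (\ref{eq:contr}).

\subsection{Negative cases: proof of proposition \ref{prop:limits}}

Any ball supports a non-zero smooth steady solution $V$ of the unforced equations, with constant pressure outside the ball. One takes a radial vortex if $d=2$, and a rescaled Gavrilov flow \cite{Gav19} if $d=3$. For $f=g=0$, the solutions $V$ and $0$ agree outside the ball. For $d=2$, let $g$ be a radial vortex supported in a small disc of $\omega$, and let $V$ be supported in a disjoint disc. Then $u_{obs}=(\int_0^t\eta)\,g$ and $u_{obs}+V$ both solve (\ref{eq:euler}) with $f=0$. This proves the first point.

For the second point, take a ball $B$ centred at the foot of the characteristic. We choose it so small that its images by the flow of $u_{obs}$ stay at a positive distance from $\omega'$. Let $u(0)=u_{obs}(0)+\rho Y_0[\theta]$, where the packet (\ref{eq:packet}) is built from a non-zero $\theta\in C_c^\infty(B)$. For each $\lambda$, we take $\rho$ so small that $u$ exists on $[0,T]$ and is close to $u_{obs}$ in $H^4$. The difference $w=u-u_{obs}$ satisfies $\|w(t)\|\le C\rho$, where $C$ does not depend on $\lambda$.

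Let $\chi$ be transported by $u$, with a smooth initial value equal to $0$ on $\supp\theta$ and to $1$ outside $B$. Then $\chi=1$ on $\omega'$ at all times. The vorticity equations give
\[
|(\dt+u\cdot\nabla)\curl w|\le C(|w|+|\nabla w|),
\]
and (\ref{eq:hodge}) gives $\|\chi w\|_{H^1}\le C(\|\chi\curl w\|+\|w\|)$. Hence
\[
\frac d{dt}\|\chi\curl w\|\le C\|\chi\curl w\|+C\rho ,
\]
with zero initial value. So the right-hand side of (\ref{eq:lip}) is $O(\rho)$, while its left-hand side is of order $\rho\lambda$. We conclude by letting $\lambda\to\infty$.

\section{Conclusion}
\label{sec:concl}

For transport equations, the observability condition governs both uniqueness and stability. Our first conclusion is that these two roles separate in an incompressible ideal fluid. Under a generic localized stirring, however weak, one characteristic identifies the whole flow. Observing all the characteristics remains necessary for Lipschitz stability, in the sense of proposition \ref{prop:limits}.

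Secondly, the invisible vortices of the unforced Euler equations are not a robust obstruction to data assimilation: one generic force reveals all of them at once. This gives a uniqueness theorem for the assimilation of float positions. By theorem \ref{thm:uc}, any solution that respects an a priori $H^5$ bound, and fits sufficiently many accurate positions, is close to the true flow.

Finally, our results are qualitative. It remains to quantify the stability, which we expect to be at best logarithmic in the unobserved region, and to find a direct reconstruction for smooth amplitudes. We also do not know whether, with no force at all, a generic initial state is determined by local observations.

\end{document}
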